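# Deep Decoder: Sharp Bounds on the Noise Fitted by Untrained Multi-layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An untrained network with few parameters can denoise an image because it is able to reproduce the image but not the noise. For their deep decoder, Heckel and Hand bounded the fitted noise in the case of one layer, and suggested how the bound should extend to more layers. In this paper, we determine the order of the fitted noise for the multi-layer network, including channel normalization and the output nonlinearity. With bilinear upsampling, $d$ layers, $k\ge 9$ channels, and $n$ output pixels, the fitted fraction of the noise energy is of order
$$\min\Big\{1,\ \frac{dk^2(\log n+d\log k)}{n}\Big\}$$
for almost every network input, whenever $\log_2\log_2k\le d\le k$. For a sigmoid output, the lower bound assumes a noise variance of at most $1/\log n$. The upper bound follows from a theorem that holds for every depth and input, with no restriction on the weights. The lower bound shows that the suggested extension is false, by a factor that can be of order $\log n$. Together, the bounds show that least squares denoises images in the range of the deep decoder at the minimax rate.

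## 1 Introduction

An image model is useful for denoising if it contains good approximations of images and no good approximation of noise. For classical models the second property is understood precisely. A subspace of dimension $N$ in $\mathbb R^n$ captures a fraction $N/n$ of white noise, and the $N$-sparse vectors capture a fraction of order $N\log(en/N)/n$.

The deep decoder of Heckel and Hand [HH19] is an untrained neural image model with about $dk^2$ parameters. Its $i$-th layer has $n_i$ pixels and $k$ channels. Their Proposition 1 treats one layer, without normalization or sigmoid, and bounds the fitted fraction by $k^2/n$ times a logarithm. On the basis of simulations and preliminary analysis, they suggested that for $d$ layers the fraction is at most
$$c\,\frac{k^2\log(n_0n_1\cdots n_{d-1})}{n}. \tag{1}$$
For bilinear upsampling, (1) would mean that the deep decoder costs one logarithm per parameter, as a sparse model does. This raises the question of what depth actually costs. Our contributions are the following.

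- We bound the fitted noise for the full architecture at any depth. Beyond one logarithm per parameter, the bound has a depth term that involves the locality of the upsampling and not the size of the image.
- We prove a matching lower bound for bilinear upsampling and almost every input. It remains sharp up to the point where a constant fraction of the noise is fitted, and it disproves (1).
- We obtain a denoising guarantee for arbitrary images, and show that no estimator has a better rate on the range of the network.

Section 2 summarizes the rate, and Section 3 defines the network. Section 4 contains the theorems, Section 5 reviews related work, and Section 6 discusses the roles of depth, upsampling, and input. Proofs are in the appendix.

Throughout, $c,c',\ldots$ are positive numerical constants, and $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ hide only numerical constants.

## 2 How much noise a deep image model fits

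Let $G$ be an image model with parameters $\mathbf C$, let $x$ be an image, and let $y=x+\eta$ with $\eta\sim\mathcal N(0,\sigma^2I_n)$. We measure the fitted noise energy by
$$\mathcal E=\|\eta\|^2-\inf_{\mathbf C}\|G(\mathbf C)-y\|^2 .$$
Since $\|\eta\|^2$ concentrates around $\sigma^2n$, the fitted fraction is essentially $\mathcal E/(\sigma^2n)$. For a bilinear deep decoder with $N\asymp dk^2$ parameters, the rates compare as follows. Each is to be capped at $n$.

| | $\mathcal E/\sigma^2$ |
|---|---|
| Suggested in [HH19] | $\lesssim N\log n$ |
| Layerwise counting as in [BHLM19] | $\lesssim Nd\log n$ |
| Theorems 1 and 2 | $\asymp N\log n+Nd\log k$ |

The two terms in the last row have different causes. A parameter can place a spike at a position where the noise is large, which gains $\log n$. It can also store about $d\log k$ bits, which later layers unpack and distribute over the image.

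## 3 The deep decoder

We use the architecture of [HH19] with one output channel. Fix an input $B_0\in\mathbb R^{n_0\times k}$ and upsampling matrices $U_i\in\mathbb R^{n_{i+1}\times n_i}$, and let $n=n_d$. The network is
$$B_{i+1}=\mathrm{cn}(\mathrm{relu}(U_iB_iC_i)),\quad i=0,\ldots,d-1,\qquad G(\mathbf C)=\phi(B_dc_d),$$
with $C_i\in\mathbb R^{k\times k}$ and $c_d\in\mathbb R^k$. Channel normalization maps each column $z$ to
$$\gamma\,\frac{z-\mathrm{mean}(z)}{\sqrt{\mathrm{var}(z)+\epsilon}}+\beta,$$
where $\epsilon>0$ is fixed and $\gamma,\beta$ are free parameters of that column. The function $\phi$ is continuous and nondecreasing and acts entrywise. Examples are the sigmoid and the identity. The number of parameters is
$$N=dk^2+2dk+k.$$

**Locality.** The rows of $B_i$ are the *pixels of level $i$*. A pixel $p'$ of level $i$ is a *parent* of a pixel $p$ of level $i+1$ if $[U_i]_{pp'}\neq0$. The *ancestors* of $p$ are $p$ itself, its parents, their parents, and so on. The *locality* $\rho$ is the largest number of ancestors that an output pixel has on any one of the levels $1,\ldots,d$.

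**Bilinear upsampling.** In one dimension, let
$$(Uz)_{2j}=\tfrac14z_{j-1}+\tfrac34z_j,\qquad (Uz)_{2j+1}=\tfrac34z_j+\tfrac14z_{j+1},$$
where the end values of $z$ are repeated at the border. Bilinear upsampling applies this map along both axes.

The *bilinear deep decoder* has an $m\times m$ input with $m\ge2$. It uses bilinear $U_0,\ldots,U_{d-2}$ and, as in [HH19], $U_{d-1}=I$. Thus $n=4^{d-1}n_0$. Its locality is at most $9$ at every depth (see Appendix B.1).

## 4 Fitting noise and denoising with the deep decoder

### 4.1 An upper bound at every depth

**Theorem 1.** *Consider a deep decoder with arbitrary $d,k\ge1$, arbitrary input, and arbitrary upsampling matrices of locality $\rho$. Define*
$$H=2N\log(2n)+N(d+1)\log(131\rho kd).$$
*Let $x\in\mathbb R^n$ and $y=x+\eta$. With probability at least $1-e^{-H/2}$, all parameters $\mathbf C$ satisfy*
$$\|G(\mathbf C)-y\|^2\ \ge\ \|\eta\|^2+\tfrac12\|G(\mathbf C)-x\|^2-48\sigma^2H .$$

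In particular, $\mathcal E\le48\sigma^2H$. For bilinear upsampling and $2\le d\le k$, we have $H\asymp N(\log n+d\log k)$.

### 4.2 A matching lower bound

**Theorem 2.** *Consider the bilinear deep decoder with $k\ge9$ and $\log_2\log_2k\le d\le k$, and define*
$$D=\min\{n,\ N(\log n+d\log k)\}.$$
*Suppose that $\phi$ is the identity, or that $\phi$ is the sigmoid and $\sigma^2\le1/\log n$. For Lebesgue-almost every input $B_0$, the following hold.*

*(i) Let $x$ be the constant image $\phi(0)$. With probability at least $1-e^{-cD}$,*
$$\inf_{\mathbf C}\|G(\mathbf C)-y\|^2\le\|\eta\|^2-c\,\sigma^2D .$$

*(ii) For every estimator $\hat x(y)$, there is an $x$ in the range of $G$ such that $\|\hat x-x\|^2\ge c\,\sigma^2D$ with probability at least $1/3$.*

Neither the upsampling nor the input is designed for the lower bound. In particular, the theorem holds almost surely for the uniformly random input used in [HH19].

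### 4.3 Denoising

The term $\frac12\|G(\mathbf C)-x\|^2$ in Theorem 1 turns the bound on the fitted noise into a bound on the estimation error.

**Corollary 1.** *In the setting of Theorem 1, fix any $x^\ast$ in the range of $G$. With probability at least $1-2e^{-H/2}$, every $\hat x$ in the range with $\|\hat x-y\|^2\le\|x^\ast-y\|^2+\delta$ satisfies*
$$\|\hat x-x\|^2\le4\|x^\ast-x\|^2+98\sigma^2H+2\delta .$$

*Proof.* With probability at least $1-e^{-H/2}$, we have $\langle\eta,x-x^\ast\rangle\le\sigma\sqrt H\|x-x^\ast\|$. In that case $\|x^\ast-y\|^2\le\|\eta\|^2+2\|x^\ast-x\|^2+\sigma^2H$. Combine this with Theorem 1 applied to $\hat x$. ∎

If $x$ is in the range, a least-squares estimate also obeys $\|\hat x-x\|\le2\|\eta\|$. Under the assumptions of Theorem 2, its squared error is therefore $O(\sigma^2D)$ with high probability. By part (ii), this rate is minimax optimal.

## 5 Related work

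The closest result is Proposition 1 of [HH19], which writes the range of a one-layer decoder as a union of subspaces. Jagatap and Hegde [JH19] use that description for compressive sensing with one hidden layer, and Kim and Lee [KL26] state the one-layer bound for a variant with pooling. Heckel [H19] treats compressive sensing with multi-layer generators by a Lipschitz argument. That result restricts the weights to a ball, and its complexity is $Nd$ times a logarithm involving the radius. Heckel and Soltanolkotabi [HS20] analyze a different mechanism, the early stopping of over-parameterized generators.

Our upper bound combines two counting techniques. One is the layerwise count of activation patterns of Bartlett, Maiorov, and Meir [BMM98], refined by Bartlett, Harvey, Liaw, and Mehrabian [BHLM19]. Applied directly, it pays a factor $\log n$ in every layer. The other is the reduction of sign patterns to systems of at most $N$ equations, which goes back to Warren [W68]; see also [AB99, Ch. 7]. We apply this reduction first, so that the layerwise count only sees the ancestors of $N$ pixels.

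The lower bound also uses known building blocks. Lemma 3 adapts Baum's slab construction [B88] in the ReLU form of [BELM20]. Lemma 4 is a vector-valued version of table lookup [YSJ19] and bit extraction [BMM98, BHLM19, SYZ22]. Those constructions concern networks that process each data point separately. In the deep decoder, there is a single fixed input, neighboring pixels are averaged between the nonlinearities, and all but the last few layers have far fewer than $n$ pixels. Appendix B shows that the full storage capacity is available despite these constraints.

## 6 Discussion on what determines the fitted noise

### 6.1 Depth

For bilinear upsampling, (1) is of order $N\log(n)/n$. Fix $n_0$, take $k=2^{\lfloor d/2\rfloor}$, and let $d$ grow. By Theorem 2, the fitted fraction is at least of order $N\log^2(n)/n$, so (1) is false.

This counterexample persists if channel normalization is removed. The proof uses normalization only to supply a constant channel. For $k\ge n_0$, almost every input has the constant vector in its column space, so the first layer can supply it.

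The theorems also locate the point at which under-parameterization stops protecting against noise. Fix $n_0$ and let $n\to\infty$ with $N\le n$. The fitted fraction tends to zero if $N=o(n/\log^2n)$. In the setting of Theorem 2, it stays bounded away from zero if $N\gtrsim n/\log^2n$.

### 6.2 Upsampling

For arbitrary upsampling with $n_i\le n$ and $N\le n$, Theorem 1 gives $\mathcal E\lesssim\sigma^2Nd\log n$. The next result shows that the dependence on the locality is needed.

**Proposition 1.** *Let $d,k,\rho$ exceed a numerical constant, let $n\ge\rho\,d^2k^2\log\rho$, and let $\phi$ be the identity. There are an input and $n\times n$ matrices $U_i$ of locality at most $\rho$ for which both conclusions of Theorem 2 hold with $D=Nd\log\rho$.*

Taking $\rho=\lfloor\sqrt n\rfloor$ and $n$ large shows that, for arbitrary upsampling, (1) is too small by a factor of order $d$.

Even with one layer, the logarithm must involve $n$. Proposition 1 of [HH19] is stated with $\log n_0$, although its count of subspaces gives $\log n$. When $n=4n_0$ this only affects the constant, but in general it matters. Take $n_0=2$, $k=5$, and $B_0=[I_2,0]$, and let $U_0$ have rows $(1,j)$. Three units then produce any multiple of any standard basis vector. Hence $\mathcal E\ge\max_j\eta_j^2\approx2\sigma^2\log n$, which is unbounded in $n$.

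### 6.3 Network input and limitations

The condition $d\ge\log_2\log_2k$ serves to handle almost every input. For a suitably chosen input, Theorem 2 holds for all $d_0\le d\le k$, where $d_0$ is a numerical constant (see the end of Appendix B.2). We do not determine the order for $d>k$.

The constants are not optimized, and the bounds are not numerically informative for the default configuration of [HH19]. The lower bound uses weights of high precision. It describes the range of the network and makes no claim about what gradient descent finds.

# Appendix

We use three standard facts [BLM13]. Let $g$ be a standard Gaussian vector, let $\mathcal V$ be a set of vectors of norm at most $R$, and let $S=\sup_{v\in\mathcal V}\langle g,v\rangle$.

- If $\mathcal V$ is finite, then $\mathbb ES\le R\sqrt{2\log|\mathcal V|}$.
- Each of the events $\pm(S-\mathbb ES)>R\sqrt{2u}$ has probability at most $e^{-u}$.
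- If $\mathcal V$ is $\delta$-separated, then $\mathbb ES\gtrsim\delta\sqrt{\log|\mathcal V|}$ (Sudakov's inequality).

## A Proof of Theorem 1

We first remove the normalization. For a given column $z$, we have $\mathrm{cn}(z)=az+b\mathbf 1$ for some scalars $a,b$, and every pair $(a,b)$ arises from some $(\gamma,\beta)$. Going through the layers in order, we see that the range is unchanged if each normalization is replaced by such an affine map with free $a,b$.

Let $\theta\in\mathbb R^N$ be the parameters of the resulting network, and let $F(\theta)=B_dc_d$ be its output before $\phi$. The entry $F_p$ is computed from the units at the ancestors of $p$ alone.

**Lemma 1.** *For any output pixels $p_1,\ldots,p_M$, not necessarily distinct, and any $\tau_1,\ldots,\tau_M\in\mathbb R$, the pattern $(\mathbf 1\{F_{p_j}(\theta)>\tau_j\})_{j\le M}$ takes at most $(2M+1)^N(131\rho kd)^{N(d+1)}$ values as $\theta$ varies.*

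By rescaling $\phi$ and $x$, we may assume $\sigma=1$. For an integer $j\ge1$, let $\mathcal R_j$ be the set of images in the range that lie within distance $R=\sqrt j$ of $x$. Empty sets $\mathcal R_j$ can be ignored.

Consider the $M=n(2n-1)$ tests $v_p>x_p+iR/n$, where $p$ is a pixel and $i$ is an integer with $|i|<n$. Since $\phi$ is continuous and nondecreasing, each test is either constant on the range or of the form $F_p>\tau$. As $2M+1\le4n^2$, Lemma 1 shows that the tests have at most $e^H$ joint outcomes.

Two images in $\mathcal R_j$ with the same outcome differ by at most $R/n$ in each pixel. Hence $\mathcal R_j$ contains an $R/\sqrt n$-net of size at most $e^H$. Using $\mathbb E\|\eta\|\le\sqrt n$ and $H\ge30$, we find that $S_j=\sup_{v\in\mathcal R_j}\langle\eta,v-x\rangle$ satisfies
$$\mathbb ES_j\le R\sqrt{2H}+R\le2\sqrt{jH}.$$
By concentration with $u=H+j/128$, except with probability $e^{-H-j/128}$,
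$$S_j\le(2+\sqrt2)\sqrt{jH}+\frac j8\le\frac j4+23.5H .$$
The failure probabilities sum to at most $128e^{-H}\le e^{-H/2}$.

Every $v$ in the range lies in some $\mathcal R_j$ with $j\le\|v-x\|^2+1$. Therefore, simultaneously for all such $v$,
$$\langle\eta,v-x\rangle\le\tfrac14\|v-x\|^2+24H .$$
Expanding $\|v-x-\eta\|^2$ gives the theorem. ∎

### A.1 Proof of Lemma 1

**Reduction to $N$ equations.** Choose one parameter vector for each pattern $\pi$ that occurs. Choose $\delta>0$ such that, at these finitely many vectors, $F_{p_j}>\tau_j$ implies $F_{p_j}>\tau_j+2\delta$. Now pick
$$\tau_j^-\in(\tau_j,\tau_j+\delta),\qquad\tau_j^+\in(\tau_j+\delta,\tau_j+2\delta)$$
such that no $N+1$ of the $2M$ equations $F_{p_j}=\tau_j^\pm$ have a common solution. Almost every choice works, because a locally Lipschitz image of $\mathbb R^N$ in $\mathbb R^{N+1}$ has measure zero.

The sets
$$E_\pi=\{\theta:\ F_{p_j}\ge\tau_j^+\text{ if }\pi_j=1,\ \ F_{p_j}\le\tau_j^-\text{ if }\pi_j=0\}$$
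are closed, nonempty, and pairwise disjoint. Take a point of $E_\pi$ at which as many of the defining inequalities as possible are equalities. Let $J$ be this set of equations, and let $Z_J\subset\mathbb R^N$ be its solution set. Then $|J|\le N$.

By maximality, all the other inequalities are strict on $Z_J\cap E_\pi$. This nonempty set is therefore both open and closed in $Z_J$, so it contains a connected component of $Z_J$. There are at most $(2M+1)^N$ choices of $J$. It remains to show that each $Z_J$ has at most $(131\rho kd)^{N(d+1)}$ components.

**Counting components.** We use the following bound from [BPR05]. Consider at most $S$ polynomials of degree at most $\Delta$ in $N\le S$ variables, and partition $\mathbb R^N$ according to their signs in $\{-,0,+\}$. The total number of connected components of the parts is at most
$$\sum_{j=0}^N\binom Sj4^j\Delta(2\Delta-1)^{N-1}\le(8e\Delta S/N)^N. \tag{2}$$

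The equations in $J$ involve at most $N$ output pixels, and hence at most $\rho kN$ ReLU units in each layer. Once the signs of the arguments of these units are fixed in the layers before $i$, their arguments in layer $i$ are fixed polynomials in $\theta$ of degree at most $2i-1$. Applying (2) in each layer with $\Delta=3d$, we obtain at most $(24e\rho kd)^{Nd}$ sign assignments to all of these units.

Fix one assignment. The outputs in $J$ are then polynomials of degree at most $2d+1\le3d$. By induction over the layers, a vector $\theta$ produces the assignment exactly when the associated polynomials have the assigned signs. The corresponding part of $Z_J$ is thus given by one sign condition on at most $2\rho kdN$ polynomials. By (2), it has at most $(48e\rho kd^2)^N$ components.

Since $2d\le2^d$, the number of components of $Z_J$ is at most
$$(24e\rho kd)^{Nd}(48e\rho kd^2)^N\le(48e\rho kd)^{N(d+1)}\le(131\rho kd)^{N(d+1)}.\qquad∎$$

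## B Proof of Theorem 2

Both claims follow from the existence of many well-separated images.

**Lemma 2.** *Under the assumptions of Theorem 2, for almost every $B_0$, the range of $F$ contains a finite set $\mathcal V$ with $|\mathcal V|\ge3$ and $\log|\mathcal V|\gtrsim D$ such that all distinct $v,v'\in\mathcal V$ satisfy*
$$\|v\|\le1,\qquad\|v\|_\infty^2\lesssim\frac{\log n}{D},\qquad\|v-v'\|\gtrsim1 .$$

Let $\lambda=\varepsilon\sigma\sqrt D$, where $\varepsilon\le1$ is a small numerical constant. Set $u_v=\phi(\lambda v)-\phi(0)$. Scaling $c_d$ shows that $\phi(\lambda v)$ is in the range of $G$.

We have $\|u_v\|\le\lambda$ and $\|u_v-u_{v'}\|\ge c'\lambda$, where $c'$ does not depend on $\varepsilon$. For the sigmoid, this uses $\lambda\|v\|_\infty\lesssim\sigma\sqrt{\log n}\le1$, so that $\phi'$ is bounded below on the relevant interval.

By Sudakov's inequality and concentration, with probability at least $1-e^{-cD}$ some $v\in\mathcal V$ has $\langle\eta,u_v\rangle\ge c''\sigma\lambda\sqrt D$. For this $v$,
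$$\|\eta\|^2-\|u_v-\eta\|^2\ge(2c''\varepsilon-\varepsilon^2)\sigma^2D .$$
Taking $\varepsilon\le c''$ proves (i).

For (ii), let $x=\phi(\lambda v)$ with $v$ uniform on $\mathcal V$. The mutual information $I$ between $v$ and $y$ is at most $\lambda^2/(2\sigma^2)$. For small $\varepsilon$, this is at most $\frac1{32}\log|\mathcal V|$. By Fano's inequality, every rule for identifying $v$ errs with probability at least
$$1-\frac{I+\log2}{\log|\mathcal V|}\ge\frac13 .$$
An estimate with $\|\hat x-x\|<c'\lambda/2$ identifies $v$, so (ii) follows. ∎

### B.1 Computing with a bilinear decoder

**Geometry.** View the pixels of level $i\le d-1$ as squares of side $2^{-i}$ that tile $[0,m]^2$. Level $d$ is a copy of level $d-1$. Distances between pixels are measured between their centers in the maximum norm. The definition of bilinear upsampling gives the following facts.

- Its entries are nonnegative, its rows sum to one, and its columns sum to four.
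- It reproduces affine functions of the position, except at the outermost pixels.
- A parent on level $i$ lies within $\frac34 2^{-i}$ of its child.

Summing a geometric series, the level-$i$ ancestors of any pixel lie at distance less than $\frac32 2^{-i}$ from it. They therefore occupy at most three rows and three columns, so $\rho\le9$.

**Signals.** In each layer we make one channel constant by choosing $(a,b)=(0,1)$. Upsampling preserves this channel. Thus, from the second layer on, we have $k-1$ units with arbitrary biases.

A *signal* is an affine combination of the units of a layer. Every signal of level $d$ is in the range of $F$. We can *carry* a signal to the next level, where it appears upsampled, with the two units in $z=\mathrm{relu}(z)-\mathrm{relu}(-z)$.

Let $r=\lfloor k/9\rfloor$. The *features* are the first $r$ columns of $B_0$, carried through the layers with $2r$ units. Call a set of pixels of one level *spread* if their pairwise distances are at least $6$.

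**Lemma 3.** *For almost every $B_0$ the following holds. On any level $i\ge2$, every vector supported on a spread set of at most $r$ pixels can be computed from the features with four units.*

*Proof.* Let $\nu_p$ be the row of $U_{i-1}\cdots U_0$ that belongs to pixel $p$. It is a probability vector supported at distance less than $3/2$ from $p$. Distinct pixels have distinct rows, because one-dimensional upsampling maps strictly increasing sequences of length at least two to strictly increasing sequences.

Let $S$ be spread with $|S|\le r$, and let $p'\notin S$. The vectors $\nu_p$, $p\in S$, have disjoint supports, and the support of $\nu_{p'}$ meets at most one of them. If $\nu_{p'}$ were in their span, it would be a multiple of one of them and hence equal to it. So the rows indexed by $S\cup\{p'\}$ are linearly independent.

Consequently, the feature vectors $f_p\in\mathbb R^r$ at these pixels take all possible joint values as $B_0$ varies. They are therefore affinely independent for almost every $B_0$. We exclude the finitely many null sets that arise from the choices of $i$, $S$, and $p'$.

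Let $g$ be an affine function of $f_p$ that takes the desired values on $S$, and let $\Lambda>\max_p|g(f_p)|$. There is an affine function $g_0$ that vanishes on $S$ and at no other pixel, since a real vector space is not a finite union of proper subspaces. Scale it so that $|g_0|\ge2\Lambda$ outside $S$. Then
$$\mathrm{relu}(g_0+\Lambda+g)-\mathrm{relu}(g_0+\Lambda)-\mathrm{relu}(g_0-\Lambda+g)+\mathrm{relu}(g_0-\Lambda)$$
equals $g$ on $S$ and zero elsewhere. ∎

The next lemma concerns ordinary fully connected ReLU networks.

**Lemma 4.** *Let $K=2^b\ge2$ with $b$ an integer, let $T$ divide $K$, and let $h\ge1$ be an integer. A ReLU network of width $O(K^2)$ and depth $O(h)$ can compute*

*(a) any map $\{0,\ldots,K^4h/T-1\}\to[0,\infty)^T$, and*

*(b) any map $\{0,\ldots,K^4h^2b/T-1\}\to\{0,1\}^T$.*

*Proof.* We use three operations.

*Table.* Any vector-valued function of $z\in\{0,\ldots,q-1\}$ is an affine function of the $q$ units $\mathrm{relu}(z-j)$, $0\le j<q$.

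*Gate.* For $0\le z\le\Lambda$ and integers $u,j$, we have $z\mathbf 1\{u=j\}=\mathrm{relu}(z-\Lambda|u-j|)$. This takes two layers.

*Division.* Let $q,R$ be positive integers. If $0\le z<qR$ and the fractional part of $z$ is at most $3/4$, then
$$\lfloor z/R\rfloor=4\sum_{j=1}^{q-1}\big[\mathrm{relu}(z-jR+\tfrac14)-\mathrm{relu}(z-jR)\big]. \tag{3}$$
The sum takes one layer of width $O(q)$, or $q$ layers of width $O(1)$. It also yields the remainder. Every unit in (3) is affine on each interval $[i,i+\frac34]$ with $i\in\mathbb Z$.

(a) Let $f$ be the map. By division, split the argument into digits $(\alpha_1,\alpha_2,\alpha_3)$ with radices $K^2$, $K^2/T$, and $h$, using the deep form of (3) for radix $h$. Then run one round for each $j_3=0,\ldots,h-1$.

In this round, a table in $\alpha_1$ produces the $K^2$ numbers $f_\tau(\alpha_1,j_2,j_3)$, for all $j_2$ and all coordinates $\tau$. Gate them by $\alpha_2=j_2$ and $\alpha_3=j_3$, and add the results to $T$ carried sums. Each round has width $O(K^2)$ and depth $O(1)$.

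(b) Split off two leading digits $\mu<h$ and $\mu'<b$, leaving a remainder $j<K^4h/T$. For each $j$ and each output coordinate, pack the $hb$ required bits into an integer with $h$ digits in base $K$. Retrieve these $T$ integers by (a).

In each of $h$ rounds, divide off the leading digit of every integer, and use a gate to retain it if the index of the round is $\mu$. A table then gives the $b$ bits of each retained digit, and gates select bit $\mu'$. These steps have width $O(KT)=O(K^2)$ and total depth $O(h)$. ∎

### B.2 Proof of Lemma 2

If $D$ is below a numerical constant, the three constant images $0$ and $\pm\mathbf 1/\sqrt n$ suffice. We may therefore assume that $D$ is large, and then $|\mathcal V|\ge3$ follows from $\log|\mathcal V|\gtrsim D$.

We use the Gilbert–Varshamov bound in the following form. Over an alphabet of size $q\ge2$, there are at least $q^{w/8}$ words of length $w$ with pairwise Hamming distances at least $w/4$.

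#### Case 1: $n_0\ge k^{6d}$

Here $D\lesssim N\log n_0$ and $n_0\ge N^2$. Note that the assumptions imply $d\ge2$.

Call the points of $6\mathbb Z^2\cap[0,m)^2$ *sites*. There are at least $n_0/36$ of them. On each level, the pixels whose lower left corners are sites form a spread set.

In each of the layers $2,\ldots,d$, carry the features and a running sum, and use Lemma 3 to add spikes of arbitrary heights at any $r^2$ sites. This takes $2r+2+4r\le k-1$ units. At the output, a spike has become a nonzero vector supported within distance $1$ of its site. Different sites therefore give disjoint supports.

In total we can place $w=(d-1)r^2\asymp N$ spikes, and $w\le N/81$. Form $w$ disjoint groups of
$$q=\lfloor n_0/(36w)\rfloor\ge n_0/N\ge\sqrt{n_0}$$
sites, and assign $r^2$ groups to each layer. Select one site from each group, and scale its spike to have output norm $w^{-1/2}$.

Each selection gives a vector with $\|v\|=1$ and $\|v\|_\infty^2\le1/w\lesssim\log(n)/D$. Selections that differ in at least $w/4$ groups give vectors at squared distance at least $1/2$. The Gilbert–Varshamov bound yields $\log|\mathcal V|\ge\frac w8\log q\gtrsim D$.

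#### Case 2: $n_0<k^{6d}$

Here $D\lesssim\min\{n,d^2k^2\log k\}$. Since $D$ is large and $\log_2\log_2k\le d\le k$, both $d$ and $k$ are large.

We will write arbitrary bits on $P^2\gtrsim D$ square tiles of the output. The tiles are grouped into cells. The bits of a cell are retrieved at a coarse resolution, in separate channels, and the last two layers distribute them over the tiles.

**Step 1: Parameters.** Every layer after the second will use $O(K^2)$ units, and the network $\Phi$ in Step 3 will have depth $O(h)$. We can thus fix a power of four $K=2^b\asymp\sqrt k$ and an integer $h\asymp d$ such that these widths are at most $k-1$ and this depth is at most $\lfloor d/8\rfloor$.

Let $\ell=d-2-\lfloor d/8\rfloor$. Let $s\ge8$ be the largest power of two not exceeding $\min\{4m,k/20\}$. Let $P$ be the largest power of two not exceeding
$$\min\big\{s2^{d-6},\ \ s2^{\ell-7}\sqrt K,\ \ K^2h\sqrt b\big\}. \tag{4}$$
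Then $P^2\gtrsim D$, as we check term by term.

- The square of the first term is of order $\min\{n,k^24^d\}$. Moreover, $4^d\ge2^d\log_2k\gtrsim d^2\log k$.
- If $K\ge2^{d/4}$, the second term is at least a constant times the first. Otherwise $k\lesssim2^{d/2}$, so $d^2k^2\log k\lesssim d^32^d\lesssim4^\ell$.
- The square of the third term is of order $d^2k^2\log k$.

Set $t=\min\{P,\sqrt K\}$, $T=t^2$, and $L=P/t$. Then $T$ divides $K$, and
$$L^2\le K^4h^2b/T,\qquad L\le s2^{\ell-7}. \tag{5}$$

**Step 2: Coordinates.** Let $Q$ be a square of $s\times s$ pixels of level $2$, and let $Q'$ be the concentric square of half the side length. Let $(X,Y)$ be the affine coordinates that map $Q'$ onto $[0,L]^2$. In layer $2$, we produce three signals that equal $X$, $Y$, and $1$ on $Q$ and vanish elsewhere. Call the third signal $\chi$.

To do so, split $Q$ into at most $24^2$ spread sets according to the row and column indices modulo $24$. Split these further into at most $576+s^2/r$ sets of size at most $r$. By Lemma 3, the three signals need at most $12(576+s^2/r)$ units, which is at most $k-1$ for large $k$.

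We carry these signals through the network. Consider a pixel in $Q'$. Its ancestors on levels $2$ and above lie at distance less than $3/8$ from it, while the margin between $Q'$ and the boundary of $Q$ is $s/16\ge1/2$. These ancestors thus lie in $Q$, and none is an outermost pixel of the image. So on $Q'$, the three signals equal $X$, $Y$, and $1$ on every level from $2$ on.

At the output, $0\le\chi\le1$ everywhere, and the column sums of the upsampling give
$$\sum_p\chi(p)=A:=s^24^{d-3}.$$

The unit squares in the coordinates $(X,Y)$ divide $Q'$ into $L^2$ *cells*. The *core* of a cell is the square on which both fractional parts lie in $[\frac14,\frac34]$. Divide the smaller square on which they lie in $[\frac38,\frac58]$ into $t\times t$ equal *tiles*.

By (5), a cell is $s2^{\ell-3}/L\ge16$ pixels wide on level $\ell$. By (4), a tile is $s2^{d-6}/P\ge1$ output pixels wide. These numbers are powers of two, so each of the $P^2$ tiles is a union of exactly $A/(64P^2)$ output pixels.

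**Step 3: Retrieving the bits.** Assign an arbitrary bit to each tile. We first build a fully connected network $\Phi$. For $(X,Y)$ in a core, it outputs the fractional parts $(\xi,\xi')$ and the $T$ bits $(\omega_{uu'})_{u,u'\le t}$ of that cell.

Since $L\le K^{h+3}$, the integer parts of $X$ and $Y$ are obtained by $h+3$ applications of (3) with $q=K$. Lemma 4(b), applied to $L\lfloor X\rfloor+\lfloor Y\rfloor$, then gives the bits. This is allowed by (5).

Every unit of $\Phi$ is an affine function of $(X,Y)$ on each core. Indeed, this holds for the units in (3), the carried remainders are nonnegative, and the units that depend only on the integer parts are constant. By carrying its outputs, we extend $\Phi$ to depth exactly $\lfloor d/8\rfloor$.

Place the hidden layers of $\Phi$ in layers $\ell+1,\ldots,d-2$ of the decoder. We claim that upsampling does not disturb the computation on the tiles. Let $z$ be the carried signal $(X,Y)$. Let $\Phi_j$ be the $j$-th hidden layer of $\Phi$ as a function of its input, with $\Phi_0$ the identity.

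Suppose that all level-$\ell$ ancestors of a pixel $p$ of level $\ell+j$ lie in one core. Then the units at $p$ equal $\Phi_j(z(p))$. To prove this by induction on $j$, note that the parents $p'$ of $p$ satisfy the same hypothesis, and that each $z(p')$ lies in the core by convexity. Since $\Phi_{j-1}$ is affine there, the upsampled input at $p$ is
$$\sum_{p'}[U_{\ell+j-1}]_{pp'}\,\Phi_{j-1}(z(p'))=\Phi_{j-1}(z(p)).$$
Applying the $j$-th layer of $\Phi$ completes the induction.

A pixel of level $d-1$ in a tile satisfies the hypothesis, because its level-$\ell$ ancestors lie within $\frac32\cdot\frac1{16}<\frac18$ cell widths of it. Applying the displayed identity once more shows that layer $d-1$ receives the correct values $\xi,\xi',\omega_{uu'}$ at every pixel of every tile.

**Step 4: Distributing the bits.** Since $U_{d-1}=I$, the last two layers act pixelwise on these values. Let $I_u:\mathbb R\to[0,1]$ be a trapezoid function that vanishes outside the interior of the $u$-th of the $t$ equal subintervals of $[\frac38,\frac58]$, and equals one at the pixel centers in that subinterval. Each $I_u$ needs four units.

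Layer $d-1$ computes $I_u(\xi)$, $I_{u'}(\xi')$, $\chi$, and the values $\bar\omega_{uu'}$ obtained by clipping $\omega_{uu'}$ to $[0,1]$. Layer $d$ computes
$$v_\omega=\sum_{u,u'}\mathrm{relu}\big(I_u(\xi)+I_{u'}(\xi')+\bar\omega_{uu'}+\chi-3\big).$$
On each tile, $v_\omega$ equals the assigned bit.

At an arbitrary pixel, whatever values it receives from Step 3, at most one summand is nonzero, and that summand is at most $\chi$. Hence $0\le v_\omega\le\chi\le1$ and $\|v_\omega\|^2\le A$.

The vectors $v_\omega/\sqrt A$ thus have norm at most one, and their squared entries are at most $1/A\le1/P^2\lesssim1/D$. Assignments that differ on at least $P^2/4$ tiles give vectors at distance at least $1/16$. The Gilbert–Varshamov bound yields $\log|\mathcal V|\gtrsim P^2\gtrsim D$. ∎

**A chosen input.** Suppose only that $d_0\le d\le k$, with $d_0$ large. Case 1 is unchanged. In Case 2, the condition $d\ge\log_2\log_2k$ is then needed only for the first term of (4), and only when $4m>k/20$.

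In that situation, take the last two columns of $B_0$ to be the pixel coordinates. Let $s$ be the largest power of two not exceeding $4m$, and let $\chi\equiv1$. Since $m$ is large, $Q'$ is at distance $s/16\ge2$ from the border, so the carried coordinates are exact on $Q'$. The first term of (4) is now of order $\sqrt n$, and $\|v_\omega\|^2\le n\le4A$. The proof goes through with the vectors $v_\omega/(2\sqrt A)$, which establishes the claim in Section 6.3.

## C Proof of Proposition 1

Choose powers of two $K\asymp\sqrt k$ and $K'=2^{b'}\asymp\rho$, and an integer $h\asymp d$, all with sufficiently small implied constants. We store $R=K^4h-1$ arbitrary integers $w_0,\ldots,w_{R-1}$ of $hb'$ bits each, and set $w_R=1$. The number of stored bits is $M=Rhb'\asymp Nd\log\rho$, and $M\rho\le n$ by assumption.

Reserve a block of $\rho$ pixels for each stored bit. All $U_i$ will be block diagonal and zero outside these blocks, so the locality is at most $\rho$.

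The first column of $B_0$ holds addresses. In a block that belongs to a bit of $w_j$, the first pixel has address $j$ and the others have address $R$. The second column of $B_0$ is constant and supplies the biases of the first layer.

In the first $\lfloor d/2\rfloor$ layers, the diagonal blocks of $U_i$ are identities. By Lemma 4(a) with $T=1$, these layers can produce a channel that equals $w_j$ at the first pixel of each block and $1$ at its other pixels.

The remaining layers use only this channel, with weight one, so they act as $z\mapsto\mathrm{relu}(U_iz)$. The diagonal blocks can then implement any fixed ReLU network of width $\rho-1$, with one pixel holding the constant. In each block we use the network that extracts the block's bit, by $h$ divisions with $q=K'$ and one table. It writes the bit to the first pixel and zero to the others. These networks, and hence the $U_i$, do not depend on the stored integers.

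The range of $F$ therefore contains every $0/1$ vector supported on a fixed set of $M$ pixels. Dividing by $\sqrt M$ and applying the Gilbert–Varshamov bound gives the conclusion of Lemma 2 with $D=Nd\log\rho$. The argument at the beginning of Appendix B then proves both claims. ∎
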